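# Distributed Zeroth Order Optimization With Restricted Directions: Minimax Bounds for Kiefer–Wolfowitz Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $N$ agents, linked by an i.i.d. random network that is connected on average, minimizes a sum of $\mu$-strongly convex, $L$-smooth costs on $\mathbb R^d$. In each iteration an agent observes only $d$ finite differences of its cost, with Gaussian errors of variance $2\sigma^2/d$. The directions of the differences come from a set that is fixed before the costs. Let $m\ge d$, $b=\min\{d,1+\lfloor\log_2(m/d)\rfloor\}$ and $\kappa=L/\mu$. We show that if $\kappa=O(d/b)$, then for large $k$ the minimax mean square error after $k$ iterations with the best set of $m$ directions is
$$\Theta\Big(\Big(\frac1\mu-\frac1L\Big)\sigma\sqrt{\frac{\kappa d}{bNk}}\Big).$$
The lower bound allows arbitrary adaptive base points and step lengths, and a consensus-plus-innovations method attains it. Coordinate differences therefore cannot give a worst-case dimension factor below $d^{1/2}$. The factor $d^{2/5}$ suggested in earlier work takes $\exp(\Theta(d^{1/5}))$ directions. For unbounded $\kappa$ we give reductions to and from optimization with noisy function values.

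## 1. Introduction

Sahu, Jakovetic, Bajovic and Kar [1] combine consensus over a random network with the coordinate differences of Kiefer and Wolfowitz [2]. They state an $O(k^{-1/2})$ bound on the mean square error (MSE), and remark that tuning the gains reduces its dimension factor to $d^{2/5}$. The exponent of $k$ is known to be optimal. We ask how far the factor in front of it can be improved.

The method of [1] uses its measurements only through differences along a fixed set of directions. So do simultaneous perturbation methods with deterministic direction sequences [3]. Using differences alone is unavoidable when each pair of measurements shares an unknown offset. We keep this feature and leave everything else free, including the base points, the step lengths, the computation and the communication.

We make three contributions.

1. We prove a lower bound for every finite set of directions, and for sparse and low-rank directions. Enlarging a finite set helps only through the logarithm of its size.
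2. We give a distributed method that matches this bound, for large $k$ and $\kappa=O(d/b)$, in all of $d,m,N,\mu,L,\sigma$. For coordinate differences the range is $\kappa=O(d)$.
3. For a single agent and unbounded $\kappa$, we show that restricted differences are no more useful than function values, in a comparable dimension, whose noise variance is larger by a factor of order $(d/b)^2$. For bounded $\kappa$ the corresponding factor is only $d/b$.

We now compare with earlier work. With $T$ unrestricted function values of unit noise variance, the optimal order at fixed curvature is $d/\sqrt T$ [4], [5], [6]. Sharp dimension factors under higher smoothness appear in [7], [8]. These lower bounds do not depend on the available directions.

The closest work is by Akhavan, Pontil and Tsybakov [9]. Over networks, they obtain $d^{3/2}/\sqrt T$ with coordinate differences and $d/\sqrt T$ with spherical directions. These are the two ends of our tradeoff. Lam, Li and Zhang [10] study the minimax efficiency of central differences for gradient estimation. Hong, Lee and Yu [11] prove that particular estimators, including a coordinatewise one, are suboptimal under a Lipschitz Hessian. Our lower bounds apply to every procedure that uses the given directions.

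For coordinate directions and bounded $\kappa$, separable costs like those in [5], [6] would suffice for the lower bound. General direction sets and the factor $\sqrt\kappa$ need a different construction. Ours draws on the null space condition of compressed sensing [12], the regularization of Lasry and Lions [13] in the convex envelope form of Zhang [14], and a Følner-type average.

**Paper organization.** Section 2 gives the model and the method. Section 3 states and proves the results. Section 4 applies them to specific direction sets, and Section 5 concludes.

**Notation.** Norms are Euclidean or spectral, and $e_j$ is the $j$-th coordinate vector. The letter $C$ denotes a universal constant. The letter $B$, and the constants in $O(\cdot)$ terms involving $k$, may depend on the problem parameters and the network law, but not on $k$ or on the costs. Both $B$ and $C$ may change from line to line.

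## 2. Model, Algorithm, and Preliminaries

Agent $i$ holds $f_i:\mathbb R^d\to\mathbb R$, and all agents seek $x^*=\arg\min\sum_{i=1}^Nf_i$. Fix $0<\mu<L$ and $\rho,\sigma>0$, and put $\kappa=L/\mu$.

**Assumption A1.** Each $f_i$ is twice continuously differentiable, satisfies $\mu I\preceq\nabla^2f_i\preceq LI$, and has its minimizer within distance $\rho$ of the origin.

**Assumption A2.** The communication graphs are undirected, i.i.d. over time, and independent of the noise and of the agents' randomization. If $N\ge2$, the second smallest eigenvalue $\lambda_2$ of their mean Laplacian is positive.

We write $\mathbf L(k)$ for the Laplacian and $\Omega_i(k)$ for the neighbors of agent $i$ at time $k$.

Let $U\subset\mathbb R^d\setminus\{0\}$ be a nonempty set of directions. Let $\Sigma_j$ be the set of linear combinations of at most $j$ elements of $U$, with $\Sigma_0=\{0\}$. These sets are nested and closed under scalar multiplication, and $\Sigma_i+\Sigma_j=\Sigma_{i+j}$.

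**Assumption A3.** Each agent makes at most $d$ queries per iteration. A query is a pair $(x,h)\in\mathbb R^d\times\Sigma_1$, and agent $i$ receives only
$$f_i(x+h)-f_i(x)+\nu,\qquad \nu\sim\mathcal N(0,2\sigma^2/d),$$
where $\nu$ is drawn afresh for each query.

This corresponds to $2d$ function values of variance $\sigma^2/d$. Each stacked noise vector of [1] then has second moment $\sigma^2$, so the noise assumption of [1] holds with $c_f=0$.

Define
$$\mathcal R_k(U)=\inf\ \sup_{f_1,\dots,f_N}\mathbb E\|\hat x-x^*\|^2 .$$
The supremum is over A1. The infimum is over all randomized procedures that choose the $Ndk$ queries one at a time, knowing all earlier answers, and then output $\hat x$. Thus $\mathcal R_k(U)$ bounds from below the worst-case MSE of any agent on any network.

Let $b\in\{1,\dots,d\}$. We say that $U$ has **order $b$** if at least one of the following holds:

- (a) $|U|\le d2^b$;
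- (b) every $u\in U$ has at most $b$ nonzero entries;
- (c) $d=q^2$, $q$ divides $b$, and every $u\in U$, read row by row as a $q\times q$ matrix, has rank at most $b/q$.

By (b), every set has order $d$.

### A. A dithered distributed Kiefer–Wolfowitz method

Split the coordinates into $\lceil d/b\rceil$ consecutive blocks of size $b$, the last possibly shorter. Let $U_b$ consist of the nonzero $0$–$1$ vectors supported on a single block. Since $2^j-1\le j2^{j-1}$, we have $|U_b|\le d2^{b-1}$. The set $U_b$ satisfies (a) and (b), and also (c) whenever $d=q^2$ and $q$ divides $b$. Note that $U_1=\{e_1,\dots,e_d\}$.

On $(-1,1)$ let
$$p_0(t)=\cos^2(\pi t/2),\qquad S(t)=-p_0'(t)/p_0(t)=\pi\tan(\pi t/2).$$
The density $p_0$ has mean zero, variance $1/3-2/\pi^2<1/7$, and Fisher information $\int S^2p_0=\pi^2$.

To estimate a gradient at $x$ at time $k$, an agent draws $\zeta\in\mathbb R^d$ with independent coordinates of density $p_0$. For each block $J$ it makes the query
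$$(x+c_k\zeta,\ c_ku_J),\qquad u_J=\sum_{j\in J}\mathbf 1\{\zeta_j<0\}\,e_j ,$$
and receives an answer $Y_J$. For $j\in J$, coordinate $j$ of its estimate is $-Y_JS(\zeta_j)/c_k$.

Let $g_i(k)$ be the average of $\lfloor d/\lceil d/b\rceil\rfloor\ge b/4$ independent estimates at $x_i(k)$. This uses at most $d$ queries. Starting from $x_i(0)=0$, the agents apply the update of [1]:
$$x_i(k+1)=x_i(k)-\beta_k\sum_{j\in\Omega_i(k)}\big(x_i(k)-x_j(k)\big)-\alpha_kg_i(k). \tag{1}$$
We use the gains
$$\alpha_k=\frac{2}{\mu(k+1)},\quad \beta_k=\frac1{N\sqrt{k+1}},\quad c_k=\frac{c_0}{(k+1)^{1/4}},\quad c_0^2=\frac{47\sigma\sqrt\kappa}{(L-\mu)\sqrt{Nbd}} .$$

## 3. Performance Analysis

### A. Main Results and Auxiliary Lemmas

**Theorem 3.1.** *Let A1–A3 hold.*

*1) For every $U$ of order $b$ and every $k\ge1$,*
$$\mathcal R_k(U)\ge\frac1C\min\left\{\rho^2,\ \Big(\frac1\mu-\frac1L\Big)\sigma\sqrt{\frac{d\,\min\{\kappa,d/b\}}{bNk}}\right\}.$$

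*2) Method (1) uses only directions in $U_b$. For every agent $i$, uniformly over A1,*
$$\mathbb E\|x_i(k)-x^*\|^2\le27\Big(\frac1\mu-\frac1L\Big)\sigma\sqrt{\frac{\kappa d}{bNk}}+O(k^{-3/4}).$$

The two bounds match for large $k$ when $\kappa=O(d/b)$. The network enters only the remainder term. The hard costs in part 1 depend on $U$ and $k$. If the directions are drawn at random, $U$ must contain every direction that can be drawn.

The second result concerns unbounded $\kappa$. Consider one cost $f$ on $\mathbb R^p$ that satisfies A1 and $f(0)=0$. Suppose it is observed through $T$ adaptively chosen *values* with independent $\mathcal N(0,s^2)$ errors. Let $\mathcal V_{p,\mu,\rho}(T,s^2)$ be the supremum over $L$ of the minimax MSE in this problem.

**Theorem 3.2.** *Let $N=1$, and let A1 and A3 hold. If $U$ has order $b\le d/C$, then*
$$\sup_L\mathcal R_k(U)\ge\mathcal V_{\lfloor d/16\rfloor,\,2\mu,\,\rho/2}\Big(dk,\ \frac{d\sigma^2}{Cb^2}\Big).$$
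*If $b$ divides $d$ and $U$ contains a multiple of every nonzero vector supported on one block, then*
$$\sup_L\mathcal R_k(U)\le\mathcal V_{d,\mu,\rho}\Big(bk,\ \frac{2\sigma^2}{b}\Big).$$

In both bounds, the noise variance divided by the number of queries has order $\sigma^2/(b^2k)$. This is $(d/b)^2$ times its order under A3. For large $d$, both bounds apply to coordinate differences with $b=1$.

**Proof strategy.** We hide the minimizer in a subspace that is far from every short combination of allowed directions, and make the cost steep across that subspace (Subsection B). We then perturb the cost by a function that changes very little under any allowed step, however long (Subsection C). An information inequality gives the lower bound (Subsection D). Subsections E and F analyze method (1), and Subsection G proves Theorem 3.2.

We use the following regularization twice. Call a real function $\psi$ on a Euclidean space *admissible* if $\psi+\|\cdot\|^2$ is convex. If a real function $\phi$ has an admissible minorant, let $\mathcal E\phi$ be the supremum of all such minorants. Then $\mathcal E\phi$ is admissible. The operator $\mathcal E$ preserves inequalities, and it commutes with translations and with adding affine functions.

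**Lemma 3.3** (cf. [13], [14]). *If $\phi$ has an admissible minorant and $\phi-\frac12\|\cdot\|^2$ is concave, then $\mathcal E\phi$ has a $2$-Lipschitz gradient.*

*Proof.* Put $\psi=\mathcal E\phi$. For fixed $h$, the function $\frac12[\psi(\cdot+h)+\psi(\cdot-h)-\|h\|^2]$ is admissible. By the concavity assumption it is at most $\phi$, so it is at most $\psi$. Together with the admissibility of $\psi$, this gives
$$-2\|h\|^2\le\psi(y+h)+\psi(y-h)-2\psi(y)\le\|h\|^2 .$$
Every mollification of $\psi$ therefore has Hessian between $-2I$ and $I$. The claim follows by passing to the limit. ∎

### B. Hidden subspaces

For a subspace $\mathcal W$, let $P$ be the orthogonal projector onto it and let $Q=I-P$. We call $\mathcal W$ **$j$-hidden** if
$$\|Pz\|\le\|Qz\|\qquad\text{for all }z\in\Sigma_j .$$

**Lemma 3.4.** *There is a universal $\varepsilon_0\in(0,1/16]$ such that, if $U$ has order $b$ and $1\le j\le\varepsilon_0d/b$, then some subspace of dimension $\lfloor d/16\rfloor$ is $j$-hidden.*

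*Proof.* Let $\mathcal S$ be the set of unit vectors in $\Sigma_j$. Let $w=\mathbb E\sup_{z\in\mathcal S}\langle Z,z\rangle$, where $Z$ is standard Gaussian.

By Gaussian concentration, if $\Sigma_j$ is covered by $M$ subspaces of dimension at most $l$, then $w\le\sqrt l+\sqrt{2\log M}$. In case (a) we can take $l=j$ and $\log M\le j\log(ed/j)+jb\log2$. In case (b) we can take $l=jb$ and $\log M\le jb\log(ed/(jb))$.

In case (c), elements of $\mathcal S$ have nuclear norm at most $\sqrt{jb/q}$. A $q\times q$ Gaussian matrix has expected norm at most $2\sqrt q$, so $w\le2\sqrt{jb}$. In all three cases, $w\le\sqrt d/8$ if $\varepsilon_0$ is small enough.

Let $\mathbf Z$ be a $p\times d$ standard Gaussian matrix with $p=\lfloor d/16\rfloor$, and let $s_{\min}$ be its smallest singular value. The Gaussian comparison inequalities [15], [16] state that
$$\mathbb E\sup_{z\in\mathcal S}\|\mathbf Zz\|\le\sqrt p+w,\qquad \mathbb E\,s_{\min}\ge\sqrt d-\sqrt p .$$
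The first bound is at most $\frac38\sqrt d$, and the second is at least $\frac34\sqrt d$. Hence some realization of full rank has $2\sup_{\mathcal S}\|\mathbf Zz\|\le s_{\min}$.

Let $\mathcal W$ be its row space. Since $\|\mathbf Zz\|\ge s_{\min}\|Pz\|$, we have $\|Pz\|\le\frac12\le\|Qz\|$ on $\mathcal S$. ∎

### C. A smooth decoder and a slow cutoff

If $\mathcal W$ is hidden, then $Qz$ determines $Pz$ for every short combination $z$. The next lemma realizes this decoding map as a partial gradient of a smooth function. Its key property is (4): the decoder follows an allowed step of any length, up to a small error.

**Lemma 3.5.** *Let $n\ge1$ and let $\mathcal W$ be $3n$-hidden. There is a function $\Phi:\mathcal W^\perp\times\mathcal W\to\mathbb R$ with $2$-Lipschitz gradient and the following properties. For all $(v,\eta)$, $z\in\Sigma_{n-1}$ and $h\in\Sigma_1$, with $\Delta^2=\|v-Qz\|^2+\|\eta\|^2$,*
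$$|\Phi(v,\eta)+\langle\eta,z\rangle|\le\Delta^2, \tag{2}$$
$$\|\nabla\Phi(v,\eta)+(0,Pz)\|\le2\Delta, \tag{3}$$
$$\|\nabla_\eta\Phi(v+Qh,\eta)+Ph-\nabla_\eta\Phi(v,\eta)\|\le4\Delta/\sqrt n . \tag{4}$$

*Proof.* For $n\le j\le2n$ define
$$\phi_j(v,\eta)=\inf_{z'\in\Sigma_j}\Big\{\tfrac12\|v-Qz'\|^2-\langle\eta,z'\rangle\Big\}.$$
Fix $z\in\Sigma_n$. For $z'\in\Sigma_j$ we have $z'-z\in\Sigma_{3n}$, so
$$\langle\eta,z'-z\rangle\le\|\eta\|\big(\|v-Qz'\|+\|v-Qz\|\big)\le\|\eta\|^2+\tfrac12\|v-Qz'\|^2+\tfrac12\|v-Qz\|^2 .$$
This and the choice $z'=z$ give
$$-\|\eta\|^2-\tfrac12\|v-Qz\|^2\le\phi_j(v,\eta)+\langle\eta,z\rangle\le\tfrac12\|v-Qz\|^2 . \tag{5}$$
The left side is admissible, so (5) also holds for $\psi_j=\mathcal E\phi_j$. The function $\phi_j-\frac12\|\cdot\|^2$ is an infimum of concave functions, so Lemma 3.3 applies. Set
$$\Phi=\frac1n\sum_{j=n+1}^{2n}\psi_j .$$
Then (5) gives (2). It also gives $\nabla\Phi(Qz,0)=(0,-Pz)$, and (3) follows from the Lipschitz bound.

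For (4), the inclusion $\Sigma_{j-1}+h\subset\Sigma_j$ yields
$$\phi_j(v+Qh,\eta)+\langle\eta,h\rangle\le\phi_{j-1}(v,\eta).$$
Applying $\mathcal E$ gives the same inequality for $\psi_j$ and $\psi_{j-1}$. Put
$$D(v,\eta)=\Phi(v+Qh,\eta)+\langle\eta,h\rangle-\Phi(v,\eta).$$
Telescoping and (5) show that $D\le(\psi_n-\psi_{2n})/n\le\Delta^2/n$ for every $z\in\Sigma_n$.

If $z\in\Sigma_{n-1}$, we may also apply this bound with $(v+Qh,-h,z+h)$ in place of $(v,h,z)$. That changes the sign of $D$ and leaves $\Delta$ unchanged. Hence $|D|\le\Delta^2/n$ at every point.

The gradient of $D$ is $4$-Lipschitz. For $y=(v,\eta)$, a unit vector $e$ and $t>0$,
$$\langle\nabla D(y),e\rangle\le\frac{D(y+te)-D(y-te)}{2t}+2t\le\frac{\Delta^2+t^2}{nt}+2t .$$
Take $t=\Delta/\sqrt n$, or let $t\to0$ if $\Delta=0$. This proves (4). ∎

**Lemma 3.6.** *Let $A$ be a linear map on $\mathbb R^d$ and let $n\ge1$. There is a function $\chi:\mathbb R^d\to[0,1]$ whose gradient is bounded by $C$ and is $C$-Lipschitz. It equals $1$ on the unit ball, vanishes at distance more than $\sqrt3$ from $A\Sigma_{n-1}$, and satisfies*
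$$|\chi(\xi+Ah)-\chi(\xi)|\le1/n\qquad(\xi\in\mathbb R^d,\ h\in\Sigma_1). \tag{6}$$

*Proof.* Let $d_j=\operatorname{dist}(\cdot,A\Sigma_j)$ and $\delta_j=\mathcal E(\frac12d_j^2)$. Lemma 3.3 applies. For all $\xi$ and $\xi_0$,
$$\tfrac12d_j(\xi)^2\ge\tfrac12\big(d_j(\xi_0)-\|\xi-\xi_0\|\big)_+^2\ge\tfrac13d_j(\xi_0)^2-\|\xi-\xi_0\|^2 .$$
The right side is admissible in $\xi$, so $\frac13d_j^2\le\delta_j\le\frac12d_j^2$. Since $\delta_j\ge0$ has a $2$-Lipschitz gradient, $\|\nabla\delta_j\|^2\le4\delta_j$.

Fix a smooth nonincreasing function $\omega$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Put
$$\chi=\frac1n\sum_{j=0}^{n-1}\omega\circ\delta_j .$$
The bounds above give every assertion except (6).

For $j\ge1$ we have $d_j(\xi+Ah)\le d_{j-1}(\xi)$, and hence $\delta_j(\xi+Ah)\le\delta_{j-1}(\xi)$. Summing over $j$ gives $\chi(\xi+Ah)\ge\chi(\xi)-1/n$. Exchanging the two points proves (6). ∎

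### D. Proof of Theorem 3.1, part 1

Let $n=\lfloor\varepsilon_0d/(3b)\rfloor$, and suppose first that $n\ge1$. By Lemma 3.4 there is a $3n$-hidden subspace $\mathcal W$ of dimension $p=\lfloor d/16\rfloor\ge d/32$. Set
$$\kappa_0=\min\{\kappa,2\},\quad \tau=\frac{\kappa_0-1}{\kappa_0+1}\le\frac13,\quad \bar\mu=\frac{\mu}{1-\tau},\quad \gamma^2=\frac{\kappa}{\kappa_0},$$
$$A=P+\gamma Q,\qquad \Gamma=\min\{\gamma\sqrt n,\ n\}.$$

*Step 1: the perturbation.* Take $\Phi$ and $\chi$ from Lemmas 3.5 and 3.6. For $\theta\in\mathcal W$ with $\|\theta\|\le1$, put
$$\ell_\theta(\xi)=\langle\theta,\xi\rangle+\Phi(Q\xi,\theta/\gamma).$$
Suppose $\|\xi-Az\|\le2$ for some $z\in\Sigma_{n-1}$. This holds on a neighborhood of the support of $\chi$. Apply Lemma 3.5 with $\gamma z$ and $\gamma h$ in place of $z$ and $h$, so that $\Delta^2\le5$. We have
$$\ell_\theta=\langle\theta,\xi-Az\rangle+\big[\Phi+\langle\theta,z\rangle\big],\qquad \nabla_\theta\ell_\theta=P(\xi-Az)+\gamma^{-1}\big[\nabla_\eta\Phi+\gamma Pz\big].$$
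By (2) and (3), each of $|\ell_\theta|$, $\|\nabla_\xi\ell_\theta\|$ and $\|\nabla_\theta\ell_\theta\|$ is at most $7$ at $\xi$. By (4),
$$\|\nabla_\theta\ell_\theta(\xi+Ah)-\nabla_\theta\ell_\theta(\xi)\|\le9/(\gamma\sqrt n).$$

Let $G_\theta$ be the convolution of $\chi\ell_\theta$ with a smooth probability density supported in the ball of radius $1/4$. We claim that, for a universal $C_1\ge16$,
$$\|\nabla G_\theta\|\le C_1,\qquad\|\nabla^2G_\theta\|\le C_1,\qquad P\nabla G_\theta(\xi)=\theta\ \text{ if }\|\xi\|\le\tfrac12, \tag{7}$$
$$\|\nabla_\theta[G_\theta(\xi+Ah)-G_\theta(\xi)]\|\le C_1/\Gamma\qquad(\xi\in\mathbb R^d,\ h\in\Sigma_1). \tag{8}$$
The two bounds in (7) follow from the product rule. The identity in (7) holds because $\chi=1$ on the unit ball and $\Phi$ depends on $\xi$ only through $Q\xi$.

It suffices to prove (8) for $\chi\ell_\theta$. Let $\xi'=\xi+Ah$. If $\chi$ vanishes at both points, the difference is zero. Otherwise we may assume by symmetry that $\chi(\xi)>0$. The difference equals
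$$\chi(\xi')\big[\ell_\theta(\xi')-\ell_\theta(\xi)\big]+\big[\chi(\xi')-\chi(\xi)\big]\ell_\theta(\xi).$$
Its $\theta$-gradient has norm at most $9/(\gamma\sqrt n)+7/n\le16/\Gamma$.

If instead $\lfloor\varepsilon_0d/(3b)\rfloor=0$, take $n=1$, $\mathcal W=\mathbb R^d$, $p=d$ and $\Phi=0$. Then $A=I$ and $\Gamma=1$, and (7) and (8) hold because $\chi$ is supported in the ball of radius $2$. In both cases $n\ge d/(Cb)$ and $p\ge d/32$.

*Step 2: the costs.* For $r>0$, give every agent the cost
$$f_\theta(x)=\bar\mu r^2\Big[\tfrac12\|\xi\|^2-\frac{\tau}{C_1}G_\theta(\xi)\Big],\qquad\xi=Ax/r .$$
By (7), its Hessian lies between $\bar\mu(1-\tau)I=\mu I$ and $\bar\mu(1+\tau)\gamma^2I=LI$. At the minimizer, $\xi^*=(\tau/C_1)\nabla G_\theta(\xi^*)$, so $\|\xi^*\|\le\tau\le1/3$. Therefore
$$\|x^*\|\le r\tau,\qquad Px^*=(r\tau/C_1)\,\theta . \tag{9}$$
Choose $r$ so that
$$(r\tau)^2=\min\Big\{\rho^2,\ \frac{\tau\Gamma p\sigma}{\bar\mu d\sqrt{Nk}}\Big\}.$$
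Then A1 holds. By (8), every allowed query satisfies
$$\|\nabla_\theta[f_\theta(x+h)-f_\theta(x)]\|\le\frac{\bar\mu r^2\tau}{\Gamma}\le\frac{p\sigma}{d\sqrt{Nk}} . \tag{10}$$

*Step 3: information.* We use the multivariate van Trees inequality [17]. Suppose $\theta\in\mathbb R^p$ has a product prior on a cube, with continuously differentiable factors that vanish at the endpoints. Suppose the likelihood is continuously differentiable in $\theta$ and has a centered score. If the Fisher information matrices of the prior and of the data have traces at most $I_0$ and $I_1$, then every estimator satisfies
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{p^2}{I_0+I_1}.$$

In an orthonormal basis of $\mathcal W$, let the coordinates of $\sqrt p\,\theta$ be independent with density $p_0$. Then $\|\theta\|\le1$ and $I_0=\pi^2p^2$.

The rule that selects the queries does not depend on $\theta$. The score is therefore a sum of at most $Ndk$ martingale differences, each of the form
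$$\frac{d}{2\sigma^2}\,\nu\,\nabla_\theta[f_\theta(x+h)-f_\theta(x)].$$
By (10), we can take
$$I_1=Ndk\cdot\frac{d}{2\sigma^2}\cdot\frac{p^2\sigma^2}{d^2Nk}=\frac{p^2}2 .$$
Apply the inequality to $\hat\theta=C_1P\hat x/(r\tau)$. With (9), it gives $\mathcal R_k(U)\ge(r\tau)^2/(11C_1^2)$. Finally,
$$\frac{\tau}{\bar\mu}\ge\frac29\Big(\frac1\mu-\frac1L\Big),\qquad\Gamma^2\ge\tfrac12\,n\min\{\kappa,n\}.$$
Since $n\ge d/(Cb)$ and $p\ge d/32$, part 1 follows. ∎

### E. Boundedness and disagreement of the iterates

Let $\mathcal F_k$ be the history before iteration $k$. Put $F_{i,k}(x)=\mathbb Ef_i(x+c_k\zeta)$. The Hessian of this function also lies between $\mu I$ and $LI$.

**Lemma 3.7.** *We have $g_i(k)=\nabla F_{i,k}(x_i(k))+w_i(k)$. Given $\mathcal F_k$ and $\mathbf L(k)$, the vectors $w_i(k)$ are independent and centered, and*
$$\mathbb E\big[\|w_i(k)\|^2\mid\mathcal F_k\big]\le\frac{8\pi^2\sigma^2}{bc_k^2}+B\big(1+\|x_i(k)\|^2\big).$$

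*Proof.* Consider one estimate at $x$, and let $j\in J$. Integration by parts gives
$$\mathbb E[f_i(x+c_k\zeta)S(\zeta_j)]=c_k\,\partial_jF_{i,k}(x).$$
As a function of $\zeta_j$, the value $f_i(x+c_k\zeta+c_ku_J)$ is the same at $t$ and at $t-1$, for $0<t<1$. The weight $p_0(t)S(t)=\frac\pi2\sin\pi t$ has opposite signs at these two points. This value therefore contributes nothing to the mean, and the estimate is unbiased for $\nabla F_{i,k}(x)$.

The oracle noise contributes $d\cdot(2\sigma^2/d)\cdot\pi^2/c_k^2$ to the second moment. The noiseless difference has absolute value at most $c_k\sqrt b\,L(\|x\|+\rho+c_0\sqrt d)$, so it contributes at most $B(1+\|x\|^2)$. Averaging at least $b/4$ independent estimates gives the claim. ∎

Let $\mathbf x(k)$ and $\mathbf w(k)$ stack the agents' vectors. Let $\bar x(k)$ be the average iterate, and let $\tilde{\mathbf x}(k)$ stack the deviations $x_i(k)-\bar x(k)$. As in [1], we bound first the iterates and then their disagreement.

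**Lemma 3.8.** *We have $\mathbb E\|\mathbf x(k)\|^2\le B$ and $\mathbb E\|\tilde{\mathbf x}(k)\|^2\le B/(k+1)$.*

*Proof.* Let $\mathbf M_k=(I-\beta_k\mathbf L(k))\otimes I_d$. Since $\|\mathbf L(k)\|\le N$, we have $0\preceq\mathbf M_k\preceq I$. The stacked gradients of the $F_{i,k}$ equal $\mathbf a_k+\mathbf H_k\mathbf x(k)$, where $\|\mathbf a_k\|\le B$ and $\mu I\preceq\mathbf H_k\preceq LI$. Thus
$$\mathbf x(k+1)=(\mathbf M_k-\alpha_k\mathbf H_k)\mathbf x(k)-\alpha_k\mathbf a_k-\alpha_k\mathbf w(k).$$
Once $\alpha_k(L+\mu)\le1$, we have $\|\mathbf M_k-\alpha_k\mathbf H_k\|\le1-\mu\alpha_k$. Convexity of the square and Lemma 3.7 then give
$$\mathbb E\|\mathbf x(k+1)\|^2\le(1-\mu\alpha_k+B\alpha_k^2)\,\mathbb E\|\mathbf x(k)\|^2+B\alpha_k .$$
Each of the finitely many earlier steps multiplies $1+\mathbb E\|\mathbf x\|^2$ by at most $B$. This proves the first bound.

For the second bound, let $N\ge2$ and $s_k=\beta_k\lambda_2\in(0,1]$. Since $\mathbf M_k^2\preceq\mathbf M_k$,
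$$\mathbb E\big[\|\mathbf M_k\tilde{\mathbf x}(k)\|^2\mid\mathcal F_k\big]\le(1-s_k)\|\tilde{\mathbf x}(k)\|^2 .$$
Write $D_k=\mathbb E\|\tilde{\mathbf x}(k)\|^2$. Young's inequality for the gradient term and centering of the noise give
$$D_{k+1}\le\Big(1+\frac{s_k}2\Big)(1-s_k)D_k+B\frac{\alpha_k^2}{s_k}+B\frac{\alpha_k^2}{c_k^2}\le\Big(1-\frac{s_k}2\Big)D_k+\frac{B}{(k+1)^{3/2}} .$$
Since $s_k$ is a positive multiple of $(k+1)^{-1/2}$, induction gives $D_k=O(1/k)$. ∎

### F. Proof of Theorem 3.1, part 2

Let $\bar f$ and $\bar F_k$ be the averages of the $f_i$ and of the $F_{i,k}$. Put $\lambda_\pm=(L\pm\mu)/2$. By A1,
$$\|\nabla\bar f(y)-\lambda_+(y-x^*)\|\le\lambda_-\|y-x^*\|\qquad\text{for all }y .$$
Average this over $y=x+c_k\zeta$, and write $e=x-x^*$. Then
$$\begin{aligned}\langle\nabla\bar F_k(x),e\rangle&\ge\lambda_+\|e\|^2-\lambda_-\|e\|\sqrt{\|e\|^2+dc_k^2/7}\\&\ge\frac{\lambda_+^2-\lambda_-^2}{2\lambda_+}\|e\|^2-\frac{\lambda_-^2}{2\lambda_+}\cdot\frac{dc_k^2}7\\&\ge\frac\mu2\|e\|^2-\frac{(L-\mu)^2dc_k^2}{28L}.\end{aligned} \tag{11}$$

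The network average evolves as
$$\bar x(k+1)=\bar x(k)-\alpha_k\big[\nabla\bar F_k(\bar x(k))+\epsilon_k+\bar w(k)\big].$$
Here $\bar w(k)$ is the average of the $w_i(k)$, and $\|\epsilon_k\|\le L\|\tilde{\mathbf x}(k)\|$.

Let $E_k=\mathbb E\|\bar x(k)-x^*\|^2$. Expand the square, and use (11), Lemmas 3.7 and 3.8, and the inequality $2\|\epsilon_k\|\|e\|\le\frac\mu2\|e\|^2+\frac2\mu\|\epsilon_k\|^2$. This gives
$$E_{k+1}\le\frac{k}{k+1}E_k+\frac{1}{(k+1)^{3/2}}\left[\frac{(L-\mu)^2dc_0^2}{7\mu L}+\frac{32\pi^2\sigma^2}{\mu^2bNc_0^2}\right]+\frac{B}{(k+1)^2}.$$
Let $X=(1/\mu-1/L)\,\sigma\sqrt{\kappa d/(bN)}$. By the choice of $c_0$, the bracket equals $(47/7+32\pi^2/47)X\le13.5X$. Multiplying by $k+1$ and summing yields
$$E_k\le27Xk^{-1/2}+O(k^{-1}\log(k+1)).$$
Finally, $\mathbb E\|x_i(k)-x^*\|^2\le(\sqrt{E_k}+\sqrt{D_k})^2=E_k+O(k^{-3/4})$. ∎

### G. Proof of Theorem 3.2

For the upper bound, move from $0$ to $x$ one block at a time. The $d/b$ answers sum to $f(x)-f(0)$ plus Gaussian noise of variance $2\sigma^2/b$. The budget allows $bk$ such values.

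For the lower bound, take $n=\lfloor\varepsilon_0d/(3b)\rfloor\ge1$, and take $\mathcal W$ and $\Phi$ as in Subsection D. Fix $L'>2\mu$. Let $f$ be any cost on $\mathcal W$ that satisfies $f(0)=0$ and A1 with parameters $(2\mu,L',\rho/2)$. We embed $f$ in a cost $F$ on $\mathbb R^d$. All bounds below are uniform in $f$.

*Step 1: the embedding.* Apply Lemma 3.6 with $A=Q$. On $\mathcal W^\perp$, convolve $\chi$ and $-\nabla_\eta\Phi(\cdot,0)$ with a smooth probability density supported in the ball of radius $1/4$. Call the results $\hat\chi$ and $\Psi$. Both have bounded first and second derivatives. For a large parameter $\gamma$, define
$$a(x)=\hat\chi(\gamma Qx),\qquad y(x)=Px-\Psi(\gamma Qx)/\gamma .$$
Let $h\in\Sigma_1$. By (6), and by (4) with $\Delta\le9/4$,
$$|a(x+h)-a(x)|\le1/n,\qquad \|y(x+h)-y(x)\|\le9/\gamma\ \text{ if }a(x)>0. \tag{12}$$

Let $\varphi(y)=\omega\big(\|y\|^2/(8\rho^2)\big)\,\big(f(y)-\mu\|y\|^2\big)$. This function is convex on $\|y\|\le2\rho$ and vanishes for $\|y\|\ge3\rho$. It is bounded together with its first two derivatives.

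Choose a smooth convex radial function $\vartheta$ on $\mathcal W$, independent of $f$, with bounded first and second derivatives. We require that it vanish for $\|y\|\le\rho$, and that its Hessian be at least $(\sup_{f,y}\|\nabla^2\varphi(y)\|)I$ on $2\rho\le\|y\|\le3\rho$. Then $t\varphi+\vartheta$ is convex for every $t\in[0,1]$. Set
$$F(x)=a(x)\varphi(y(x))+\vartheta(y(x))+\mu\|Px\|^2+\tfrac K2\|Qx\|^2 .$$
The first two terms have bounded gradient and Hessian, and the $\mathcal W$-block of $\nabla^2F$ is at least $2\mu I$. Hence, for $K$ large depending on $\gamma$, we have $\mu I\preceq\nabla^2F\preceq LI$ with some finite $L$.

*Step 2: the minimizer.* At the minimizer $x^*$ of $F$, the quantity $K\|Qx^*\|$ is bounded independently of $K$. For large $K$ we therefore have $\|\gamma Qx^*\|\le1/4$. Then $a(x^*)=1$, and by (3) the vector $\delta=\Psi(\gamma Qx^*)/\gamma$ has norm at most $1/\gamma$.

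The point $Px^*-\delta$ minimizes
$$y\mapsto\varphi(y)+\vartheta(y)+\mu\|y\|^2+2\mu\langle y,\delta\rangle .$$
Without its last term, this function is $2\mu$-strongly convex and equals $f$ on the ball of radius $\rho$. It follows that $\|Px^*-\arg\min f\|\le2/\gamma$. In particular, $F$ satisfies A1 when $\gamma$ is large.

*Step 3: the simulation.* By (12), exchanging the two endpoints if necessary, every allowed difference has the form
$$F(x+h)-F(x)=\lambda f(y)+R+O(1/\gamma),\qquad|\lambda|\le1/n .$$
The quantities $\lambda$, $y$ and $R$ are determined by the query and do not depend on $f$. The error bound is uniform over queries and does not depend on $K$.

Let $s^2=2\sigma^2/d$. To answer the query, obtain $f(y)$ with noise variance $n^2s^2$, multiply it by $\lambda$, and add $R$. Then add independent Gaussian noise to bring the total variance to $s^2$.

By the chain rule for relative entropy and Pinsker's inequality, the simulated transcript is within $O(1/\gamma)$ of the true one in total variation. We may project the output onto the ball of radius $\rho$, so that the loss is bounded. Thus a procedure with worst-case MSE $\mathcal R$ for $F$ gives, through $P\hat x$, a procedure with worst-case MSE at most $\mathcal R+O(1/\gamma)$ for $f$.

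Let $\gamma\to\infty$ and take the supremum over $L'$. The claim follows because $n^2s^2\ge d\sigma^2/(Cb^2)$ and $\mathcal V$ is nondecreasing in the noise variance. ∎

## 4. Examples

Theorem 3.1 gives the following table. In each row, for large $k$, the minimax MSE is $(1/\mu-1/L)\,\sigma\sqrt{\kappa/(Nk)}$ times the stated factor, up to constants. Method (1) attains it.

| Directions | Factor | Range of $\kappa$ |
|---|---|---|
| Coordinates | $\sqrt d$ | $O(d)$ |
| Best set of size $m$, for $d\le m\le2^d$ | $\sqrt{d/\log(em/d)}$ | $O(d/\log(em/d))$ |
| All vectors with at most $b$ nonzero entries | $\sqrt{d/b}$ | $O(d/b)$ |
| All rank-one matrices, for $d=q^2$ | $d^{1/4}$ | $O(\sqrt d)$ |
| All directions (known for fixed $\kappa$ [5], [6]) | $1$ | $O(1)$ |

**The factor $d^{2/5}$.** Fix $N,\mu,L,\sigma,\rho$ and let $d$ vary. By the first row, no tuning of the method in [1] has MSE $O(d^{2/5}k^{-1/2})$ uniformly over A1. The same is true of every other method based on coordinate differences. By the second row, the smallest direction set that permits this bound for large $k$ has size $\exp(\Theta(d^{1/5}))$.

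**Deterministic direction sequences.** Suppose the directions vary with time and across agents, but follow a deterministic schedule. At most $Ndk$ directions occur in $k$ iterations. Part 1 of Theorem 3.1 holds for every $k$, so it applies with $b\le1+\log_2(Nk)$. For fixed $\kappa$, and $k$ large enough that the term $\rho^2$ is inactive, the worst-case MSE of such a schedule exceeds the rate in the last row by a factor of order at least $\sqrt{d/\log(eNk)}$.

## 5. Conclusion

For condition numbers $\kappa=O(d/b)$ and large $k$, we have determined the minimax MSE of optimization from differences along the best finite direction set, along sparse directions, and along low-rank directions. A dithered version of the distributed Kiefer–Wolfowitz method attains it on every i.i.d. network that is connected on average.

For larger $\kappa$, the two bounds of Theorem 3.1 differ by a factor of order $\sqrt{\kappa b/d}$, and we do not determine the rate. Theorem 3.2 relates the limiting case to optimization from unrestricted noisy values. We also have not optimized the number of iterations needed before the leading term dominates.
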